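# On the Convergence of Optimistic Policy Iteration in Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider games in which every player runs optimistic policy iteration on a private table of Q-values and selects its policy greedily. For finite games with imperfect information and perfect recall, we show that Monte Carlo estimation with random exploring starts gives every player a regret of $O(\sqrt{T\log T})$ after $T$ episodes. For irreducible discounted stochastic games, we show that independent $\epsilon$-greedy Q-learners, who follow a single trajectory and update on their exploratory moves, produce a coarse correlated equilibrium with error $O(t^{-1/3}\log t)$ after $t$ steps. In the two-player zero-sum case, both methods solve the game. Neither uses smoothed best responses, regularization, or a second time scale. The proofs run the algorithms backward in time.

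**Keywords:** Optimistic Policy Iteration, Self-Play, Monte Carlo, Independent Q-Learning, Stochastic Games, Imperfect Information.

## 1. Introduction

Optimistic policy iteration alternates a small amount of policy evaluation with a greedy choice of policy. Answering a question of Sutton (1999), Tsitsiklis (2002) proved that its Monte Carlo form converges in discounted Markov decision problems when all state-action pairs are updated equally often. He also warned that the result is fragile. Its limits are now much better understood. Equal update rates are needed only among the actions at each state, but cannot simply be dropped (Oliviers & Vinnicombe, 2026), unless the discount factor is small (Delattre & Fournier, 2025).

In practice, the same methods are often run by several agents against one another. Examples range from independent Q-learning (Tan, 1993) to Monte Carlo self-play in card games (Zha et al., 2021). The monotonicity used by Tsitsiklis is then lost, and greedy policies are pure while equilibria are typically mixed. Extensions to games have used fully observed states together with an acyclic structure (Lubars et al., 2021) or with lookahead (Winnicki & Srikant, 2023).

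The general guarantees in the literature are obtained by replacing the greedy step. With imperfect information, one places a regret minimizer at every information set (Zinkevich et al., 2007; Lanctot et al., 2009). Ju et al. (2024) report good performance from greedy choices, but their convergence argument treats fictitious play as a regret minimizer, which it is not in general. In stochastic games, one uses an adversarial bandit algorithm at every state (Jin et al., 2021), entropy regularization (Cai et al., 2023), or smoothed best responses together with a separate, slowly updated value function (Sayin et al., 2021; Chen et al., 2023).

In this paper, we show that the greedy step can be kept. We deal only with lookup tables, and allow any number of players and arbitrary costs. Section 3 treats the Monte Carlo method with one random exploring start per episode, in games with imperfect information. Section 4 treats Q-learning along a single trajectory of a stochastic game, with no resets and no observation of the other players' actions. Section 5 shows that both methods find optimal strategies in zero-sum games. To our knowledge, these are the first proofs of convergence, with a rate exponent that does not depend on the game, for greedy independent learners in either setting. We do not claim that the methods are faster than algorithms designed for the purpose.

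Such results cannot be proved by showing that the simulation noise is negligible. Without noise, and with one decision per player, the methods reduce to forms of fictitious play. Fictitious play can have linear regret, and although it converges in zero-sum games (Robinson, 1951), it can do so at an arbitrarily slow polynomial rate (Daskalakis & Pan, 2014; Abernethy, Lazarsfeld & Wibisono, 2026). We use instead the fact that an exploratory move does not consult the table entries that it goes on to modify. The update can therefore be undone, and this forces the updated table to be nearly independent of the sample that produced it. Along a single trajectory, the motion of the state must be undone as well, even though it is controlled by the changing tables. This is the main difficulty, and it is resolved in Lemma 6.

Several ingredients are borrowed. Time reversal is used in a similar way in the proof of Carne's bound by Peyre (2008), and volume arguments have been applied to alternating updates in games by Bailey, Gidel and Piliouras (2020). Retracing a walk from its last exits is familiar from the Markov chain tree theorem (Anantharam & Tsoucas, 1989) and from rotor walks (Holroyd et al., 2008). Evaluating each sample at the action that is greedy *after* the update is the "be the leader" argument (Kalai & Vempala, 2005).

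## 2. Preliminaries

There are $K$ players, each minimizing an expected cost. The superscript $-k$ refers to the players other than $k$. A possibly correlated joint strategy is an *$\epsilon$-coarse correlated equilibrium* if no player can lower its expected cost by more than $\epsilon$ by switching, before play begins, to a strategy of its own. A *greedy* action is one with the smallest Q-value, with ties broken according to a fixed order of the actions.

Each algorithm is driven by independent random seeds with a common distribution $\pi$. For a measurable function $F(\omega,y)$, we write
$$\overline F(y)=\int F(\omega,y)\,\pi(d\omega).$$
We say that a sequence of random pairs $(\omega_t,Y_t)$, $t=1,\ldots,T$, has *dependence at most $B$* if
$$E\Big[\prod_{t=1}^T f_t(\omega_t,Y_t)^{1/2}\Big]\le e^B$$
whenever the functions $f_t$ are nonnegative and satisfy $\overline{f_t}(y)\le1$ for all $y$. If $\omega_t$ is a fresh seed, independent of $Y_t$ and of the earlier pairs, we can take $B=0$. In our applications, however, $Y_t$ is computed from $\omega_t$. The following form of Bernstein's inequality covers this case.

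**Lemma 1** *Suppose that $(\omega_t,Y_t)$, $t=1,\ldots,T$, has dependence at most $B$. Let $b,v,L>0$, and let $F_t$ be functions such that $|F_t|\le b$ and, on every sample path, $\sum_t\overline{F_t^2}(Y_t)\le v$. Then, with probability at least $1-e^{B-L}$,*
$$\sum_{t=1}^T\big(F_t(\omega_t,Y_t)-\overline{F_t}(Y_t)\big)\le3\sqrt{vL}+2bL.$$

**Proof** Let $\lambda=\min\{1/b,\sqrt{L/v}\}$ and
$$f_t=\exp\big(\lambda(F_t-\overline{F_t})-\lambda^2\overline{F_t^2}\big).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\overline{f_t}\le1$. By Markov's inequality, $\prod_tf_t\le e^{2L}$ with probability at least $1-e^{B-L}$. On that event, the sum is at most $\lambda v+2L/\lambda$, which gives the result. ∎

## 3. Self-Play Using Monte Carlo for Policy Evaluation

We consider a finite game in extensive form, with chance moves, and refer to its information sets as *states*. Let $S^k$ be the set of states of player $k$, let $S$ be the union of these sets, and let $U(i)$ be the set of actions at state $i$. Let $A=\max_i|U(i)|$, and let $d$ be the number of state-action pairs. We assume *perfect recall*: all plays that reach a state $i\in S^k$ do so through the same sequence of earlier states and actions of player $k$.

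A policy $\mu$ assigns an action $\mu(i)$ to every state, and a chance outcome $\xi$ assigns a move to every chance node. Together they determine a play, with costs $g^k(\mu,\xi)\in[0,1]$. We let $J^k(\mu)=E[g^k(\mu,\xi)]$.

A player cannot start the game at a state of its choice, but it can try to get there. For $i\in S^k$, let $\mu^{i,u}$ be the policy in which player $k$ takes the actions that lead to $i$ and takes $u$ at $i$, while all other decisions follow $\mu$. Let $r(i;\mu,\xi)$ be 1 if the play of $(\mu^{i,u},\xi)$ reaches $i$, and 0 otherwise. By perfect recall, $r$ depends neither on $u$ nor on the part of $\mu$ that belongs to player $k$. We define
$$G(i,u;\mu,\xi)=r(i;\mu,\xi)\,g^k(\mu^{i,u},\xi),\qquad c^\mu(i,u)=E[G(i,u;\mu,\xi)].$$
Note that neither $r$ nor $G$ depends on $\mu(i)$.

The algorithm keeps a record $Z_t$ that contains, for each pair $(i,u)$, the number $n_t(i,u)$ of its observations and their sum. The Q-value $Q_t(i,u)$ is the average of these observations, or a fixed initial value in $[0,1]$ if there are none. The policy $\mu_t$ is greedy with respect to $Q_t$.

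At iteration $t\ge1$, we draw a pair $(i_t,u_t)$ according to fixed probabilities $p(i,u)\ge p_{\min}>0$, and an independent chance outcome $\xi_t$. We simulate one play under $\mu_{t-1}^{i_t,u_t}$. If it reaches $i_t$, the cost of the player who moves at $i_t$ becomes a new observation for $(i_t,u_t)$. Nothing else is updated. This is the self-play counterpart of the variant in Tsitsiklis (2002) that uses a single random start and sample averages. In particular, it uses no importance weights.

The *regret* of player $k$ is
$$R_T^k=\max_\nu\sum_{t=1}^T\big(J^k(\mu_t)-J^k(\nu,\mu_t^{-k})\big),$$
where $\nu$ ranges over the policies of that player. Let $B_T$ be the logarithm of the number of values that $Z_T$ can take. If the costs take $M$ distinct values, then $B_T\le dM\log(T+1)$. If they are multiples of $1/M$, then $B_T\le2d\log(MT+1)$.

**Proposition 2** *Let $T\ge1$, $0<\delta<1$, and $L=B_T+\log(4dT/\delta)$. With probability at least $1-\delta$,*
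$$R_T^k\le74\,|S^k|\,A\sqrt{TL/p_{\min}},\qquad\forall\ k.$$
*Consequently, with probability 1, the uniform distribution on $\mu_1,\ldots,\mu_T$ is an $O(\sqrt{(\log T)/T})$-coarse correlated equilibrium.*

**Proof** The seed of iteration $t$ is $\omega_t=(i_t,u_t,\xi_t)$. We pair it with the record *after* that iteration.

**Lemma 3** *The sequence $(\omega_t,Z_t)$, $t=1,\ldots,T$, has dependence at most $B_T$.*

**Proof** Write $Z_t=\Phi_{\omega_t}(Z_{t-1})$. For $\omega=(i,u,\xi)$, the mapping $\Phi_\omega$ adds $r(i;\mu,\xi)$ to the count of $(i,u)$, and $G(i,u;\mu,\xi)$ to its sum. These increments are determined by the entries at states other than $i$, which do not change. Hence $\Phi_\omega$ is one-to-one.

Given $f_t\ge0$ with $\overline{f_t}\le1$, let
$$a_t(z)=E\Big[1\{Z_t=z\}\prod_{s\le t}f_s(\omega_s,Z_s)\Big].$$
Then $a_0\le1$, and
$$a_t(z)=\sum_\omega\pi(\omega)f_t(\omega,z)\sum_{z':\,\Phi_\omega(z')=z}a_{t-1}(z').$$
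The inner sum has at most one term, so $a_t\le1$ by induction. Summing over the possible values of $Z_T$ gives $E[\prod_tf_t]\le e^{B_T}$, and Jensen's inequality completes the argument. ∎

We next bound the regret at a single state.

**Lemma 4** *With probability at least $1-\delta$, for every state $i$ and every $u^*\in U(i)$,*
$$\sum_{t=1}^T\big(c^{\mu_t}(i,\mu_t(i))-c^{\mu_t}(i,u^*)\big)\le74A\sqrt{TL/p_{\min}}.\tag{1}$$

**Proof** Every term is at most 1, so we may assume that $T\ge L/p_{\min}$. We fix $i$ and suppress it in $Q_t$ and $n_t$. Let
$$p=\sum_up(i,u),\qquad q(u)=p(i,u)/p,\qquad q=\min_uq(u),$$
so that $pq\ge p_{\min}$. Call iteration $t$ a *hit* if $i_t=i$ and the play reaches $i$. Let $N_t$ be the number of hits up to time $t$. The first $N^*=\lceil12L/q\rceil$ hits are *early*, and the others are *late*.

Whether a hit occurs does not depend on $u_t$. The actions used at successive hits are therefore independent with distribution $q(\cdot)$; if there are finitely many hits, we extend this sequence by independent draws. Let $n^{[N]}(u)$ count the occurrences of $u$ among its first $N$ terms. For each $u$, and each $N$ with $N^*\le N\le\max\{N^*,T\}$, the Chernoff bound gives
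$$|n^{[N]}(u)-q(u)N|\le\sqrt{3q(u)NL}\le q(u)N/2,\tag{2}$$
except with probability $2e^{-L}$. Since $pT\ge L$, it also gives $N_T\le4pT$, except with probability $e^{-L}$. We work on the event where all of these bounds hold.

Consider a seed $\omega=(i',u',\xi)$ and a record $z$, with Q-values $Q$ and greedy policy $\mu$. Let
$$\ell(u;\omega,z)=1\{i'=i\}\,r(i;\mu,\xi)\Big(Q(u)+\frac{1\{u'=u\}}{q(u)}\big(G(i,u;\mu,\xi)-Q(u)\big)\Big).$$
Its mean over $\omega$ is $p\,c^\mu(i,u)$. We define
$$F(\omega,z)=\ell(u^*;\omega,z)-\ell(\mu(i);\omega,z).$$
The left-hand side of Eq. (1) is then $-\sum_t\overline F(Z_t)/p$. We have $|F|\le2\cdot1\{i'=i\}/q(u')$, and hence $\overline{F^2}\le4Ap/q$. By Lemmas 1 and 3, except with probability $e^{B_T-L}$,
$$-\sum_t\overline F(Z_t)\le-\sum_tF(\omega_t,Z_t)+6A\sqrt{pTL/q}+4L/q.\tag{3}$$

It remains to bound the sum on the right. If $i_t=i$, then $\mu_t$ and $\mu_{t-1}$ agree away from $i$, so they give the same values of $r$ and $G$. Thus only hits contribute to the sum. By Eq. (2), the early hits contribute at most $3AN^*$ in absolute value.

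At a late hit with observed cost $G_t$, the definition of a sample average yields, for every $u$,
$$N_tQ_t(u)-N_{t-1}Q_{t-1}(u)=Q_t(u)+1\{u_t=u\}\frac{N_{t-1}}{n_{t-1}(u)}\big(G_t-Q_t(u)\big).$$
Let $D_t=N_t(Q_t(u^*)-\min_uQ_t(u))$, which lies in $[0,N_t]$. We apply the last identity to $u^*$ and to $\mu_t(i)$, and use $\min_uQ_{t-1}(u)\le Q_{t-1}(\mu_t(i))$, to obtain
$$D_t-D_{t-1}\le F(\omega_t,Z_t)+\Big|\frac{N_{t-1}}{n_{t-1}(u_t)}-\frac1{q(u_t)}\Big|.$$
By Eq. (2), the last term is at most $\sqrt{6L/n_{t-1}(u_t)}/q(u_t)$. Over the late hits with $u_t=u$, the counts $n_{t-1}(u)$ are distinct positive integers, bounded by $6q(u)pT$. These error terms therefore add up to at most $12A\sqrt{pTL/q}$. Telescoping $D_t$ over the late hits, we find that
$$-\sum_tF(\omega_t,Z_t)\le(3A+1)N^*+12A\sqrt{pTL/q}.$$

We substitute in Eq. (3), use $N^*\le13L/q$, and divide by $p$. The left-hand side of Eq. (1) is at most
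$$18A\sqrt{TL/p_{\min}}+56AL/p_{\min}\le74A\sqrt{TL/p_{\min}}.$$
Over all states and actions, the exceptional events have total probability at most $(2dT+2d)e^{B_T-L}\le\delta$. ∎

We finish with the decomposition of Zinkevich et al. (2007). Fix a policy $\nu$ of player $k$, and let $S(\nu)$ consist of those $i\in S^k$ for which $\nu$ takes all the actions leading to $i$. Then, for every $\mu$,
$$J^k(\mu)-J^k(\nu,\mu^{-k})=\sum_{i\in S(\nu)}\big(c^\mu(i,\mu(i))-c^\mu(i,\nu(i))\big).$$
To see this, fix $\xi$. The states $i\in S(\nu)$ with $r(i;\mu,\xi)=1$ are exactly the states of player $k$ on the play of $(\nu,\mu^{-k})$. Replace $\mu$ by $\nu$ at these states, one at a time, in the order in which they are visited. The replacement at $i$ lowers the cost by $G(i,\mu(i);\mu,\xi)-G(i,\nu(i);\mu,\xi)$. Adding up and averaging over $\xi$ proves the identity.

We now sum over $\mu=\mu_1,\ldots,\mu_T$ and apply Lemma 4. The last statement of the proposition follows by taking $\delta=1/(2T^2)$ and using the Borel–Cantelli lemma. ∎

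## 4. Self-Play Based on TD(0), along a Single Trajectory

We now turn to a stochastic game with states $1,\ldots,n$ and a discount factor $0<\alpha<1$. At state $i$, the players simultaneously choose actions from finite sets $U^k$. If the joint action is $a$, player $k$ incurs a cost $g^k(i,a)\in[0,1]$, and the next state is $j$ with probability $p_{ij}(a)$. We let $H=1/(1-\alpha)$.

We assume that the game is *irreducible*: there exist $\tau$ and $\kappa>0$ such that, from any state and whatever the players do, each state has probability at least $\kappa$ of being visited during the next $\tau$ steps.

Player $k$ sees only the states and its own actions and costs. It maintains a table $Q^k(i,u)$, $u\in U^k$. We write $Q_t$ for the collection of all tables after step $t$, $\mu_t^k(i)$ for the corresponding greedy actions, and
$$V_t^k(i)=\min_uQ_t^k(i,u).$$
The entries of $Q_0$ are independent and uniform on $[0,H]$. The stepsizes and exploration probabilities are
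$$\gamma_l=(l+l_0)^{-2/3},\qquad\theta_l=(l+l_0)^{-1/3}\log(l+l_0),$$
where $l_0\ge21$ is large enough that $|U^k|\theta_0\le1$ for all $k$. We also let $\eta_l=\gamma_l\theta_l$. All three sequences are decreasing, and $\gamma_l<1/2$.

Suppose that step $t$ is the $l$th visit to the state $i_t=i$. Each player, independently of the others, *explores* with probability $|U^k|\theta_l$, in which case it picks an action uniformly at random. Otherwise it plays $\mu_{t-1}^k(i)$. Let $a$ be the resulting joint action and let $j=i_{t+1}$. Every player who explored carries out the update of Watkins and Dayan (1992),
$$Q_t^k(i,a^k)=(1-\gamma_l)Q_{t-1}^k(i,a^k)+\gamma_l\big(g^k(i,a)+\alpha V_{t-1}^k(j)\big).\tag{4}$$
No other entry changes, and all entries remain in $[0,H]$. Exploratory moves thus play the role of exploring starts: they ensure that all actions at a state are updated at the same rate.

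To describe the equilibrium that is learned, we need a weighted average over the past. Let $m_t(i)$ be the number of visits to $i$ in the first $t$ steps, and let $t(i,l)$ be the time of the $l$th visit, with $t(i,0)=0$. Define
$$w_{m,0}=\prod_{r=1}^m(1-\eta_r),\qquad w_{m,l}=\eta_l\prod_{r=l+1}^m(1-\eta_r),\quad1\le l\le m.$$
These weights add up to 1. For a sequence $x_s$, we let
$$\langle x_s\rangle_{t,i}=\sum_{l=0}^{m}w_{m,l}\,x_{t(i,l)},\qquad\text{where }m=m_t(i).$$

The *replay strategy*, which is the "certified policy" construction of Bai, Jin and Yu (2020) and Jin et al. (2021), carries a time index. At state $i$ and with index $t$, it draws a time $s$ according to the weights in $\langle\cdot\rangle_{t,i}$, plays the joint action $\mu_s(i)$, and makes $s$ the new index. Let $W_t^k(i)$ be the resulting discounted cost of player $k$. Let $\underline W_t^k(i)$ be the least cost that this player can achieve by deviating, even if it is told all draws other than the current one. With the notation
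$$(\Psi_s^kJ)(i,u)=g^k(i,u,\mu_s^{-k}(i))+\alpha\sum_jp_{ij}(u,\mu_s^{-k}(i))J(j),$$
the Bellman equations for these two quantities are
$$W_t^k(i)=\big\langle(\Psi_s^kW_s^k)(i,\mu_s^k(i))\big\rangle_{t,i},\qquad\underline W_t^k(i)=\min_u\big\langle(\Psi_s^k\underline W_s^k)(i,u)\big\rangle_{t,i}.\tag{5}$$

In statements that hold with probability 1, the constants in the $O(\cdot)$ notation may depend on the game and on the sample path.

**Proposition 5** *With probability 1, for every player $k$ and state $i$,*
$$W_t^k(i)-O(\theta_t)\le V_t^k(i)\le\underline W_t^k(i)+O(\theta_t).$$
*In particular, the replay strategy with initial index $t$ is an $O(t^{-1/3}\log t)$-coarse correlated equilibrium, from every initial state.*

**Proof** We take the seed $\omega_t$ to be uniform on $[0,1]^{K+1}$. Given the visit number, its $k$th coordinate determines whether player $k$ explores, and with which action. Its last coordinate determines the next state, given the current state and the joint action. We will use the following observation twice.

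(R) *The joint action and the transition at the most recent visit to a state can be recomputed from the seed of that visit, its visit number, and the current tables.*

Indeed, the actions of the explorers are given by the seed. The entries of the other players at that state were not changed by the visit, and have not been changed since.

Let $Y_t=(i_t,m_{t-1},Q_{t-1})$ be the configuration just before step $t$. Let $\omega'_t$ be the seed that was used at the *previous* visit to $i_t$. At a first visit, we let $\omega'_t$ be an independent dummy seed.

**Lemma 6** *For $T\ge2$, the sequence $(\omega'_t,Y_t)$, $t=1,\ldots,T$, has dependence at most $C\log^2T$, where $C$ is a deterministic constant.*

**Proof** Let $\sigma_t(i)$ be the last seed used at $i$ during the first $t$ steps, or its dummy seed if there is none. Thus $\omega'_t=\sigma_{t-1}(i_t)$.

We first show that $i_t$ can be recovered from $(Y_{t+1},\sigma_t)$. From every state visited in the first $t$ steps, draw an arrow to the state that followed its last visit. By (R), these arrows are determined by $(Y_{t+1},\sigma_t)$. Let $x=i_{t+1}$. If $x$ has not been visited before, then $i_t$ is the only state whose arrow points to $x$. Otherwise, follow the arrows starting from $x$. Every arrow, except the one leaving $i_t$, leads to a state with a strictly later last visit. The path therefore reaches $i_t$ without returning to $x$, and then returns to $x$. This identifies $i_t$. Extending the rule arbitrarily to inputs on which it fails, we obtain a measurable function $P$ such that
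$$P(Y_{t+1},\sigma_t)=i_t.\tag{6}$$

Next, we examine the effect of one step on volume. Fix the state $i$, the visit number $l$, and the seed. Let $\Gamma$ be the resulting mapping of the tables, and let $\Delta$ be $1-\gamma_l$ raised to the number of explorers. The entries that are not updated determine the joint action and the next state $j$. With those entries held fixed, Eq. (4) maps each updated entry through an increasing function of that entry alone. Its slope is at least $1-\gamma_l$, because $V^k(j)$ is continuous and nondecreasing in the entry. By Fubini's theorem, for every $h\ge0$,
$$\Delta\int h(\Gamma Q)\,dQ\le\int h(Q)\,dQ,\tag{7}$$
where $dQ$ denotes the distribution of $Q_0$. Let $\Delta_t$ be the value of $\Delta$ at step $t$.

For a function $h\ge0$ of a configuration and an array of $n$ seeds, define
$$\Lambda(h)=\sum_x\sum_m\iint h(x,m,Q,\sigma)\,dQ\,\pi^n(d\sigma),$$
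where $x$ ranges over states and $m$ over vectors of visit counts. Given $f_t\ge0$ with $\overline{f_t}\le1$, we claim that
$$E\Big[h(Y_{t+1},\sigma_t)\prod_{s=1}^t\Delta_sf_s(\omega'_s,Y_s)\Big]\le\Lambda(h),\qquad\forall\ h\ge0.\tag{8}$$

For $t=0$, this follows from the initialization. Suppose that it holds for $t-1$, and let $h_i=h\cdot1\{P=i\}$. By Eq. (6), we can replace $h$ by $h_{i_t}$ inside the expectation. We average over the fresh seed $\omega_t$ and apply the induction hypothesis. The left-hand side of Eq. (8) is then at most
$$\sum_{i,m}\iiint f_t\big(\sigma(i),(i,m,Q)\big)\,\Delta\,h_i\big(j,m+e_i,\Gamma Q,\sigma^{i,\omega}\big)\,\pi(d\omega)\,dQ\,\pi^n(d\sigma).$$
Here $e_i$ is the $i$th unit vector, $\sigma^{i,\omega}$ is the array $\sigma$ with $\sigma(i)$ replaced by $\omega$, and $j$, $\Gamma$, $\Delta$ refer to a step taken from $(i,m,Q)$ with the seed $\omega$.

The old seed $\sigma(i)$ appears only in $f_t$, so integrating it out gives a factor of at most 1. We rename $\omega$ as $\sigma(i)$, bound $h_i(j,\cdot)$ by $\sum_xh_i(x,\cdot)$, and apply Eq. (7). What remains is at most $\sum_i\Lambda(h_i)=\Lambda(h)$. This proves Eq. (8). Letting $h$ be the indicator that all counts are at most $T$, we obtain
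$$E\Big[\prod_{t=1}^T\Delta_tf_t(\omega'_t,Y_t)\Big]\le n(T+1)^n.$$

Finally, at a step with visit number $l$, the conditional expectation of $1/\Delta_t$ given the past is
$$\prod_k\Big(1+\frac{|U^k|\eta_l}{1-\gamma_l}\Big)\le\exp\Big(2\eta_l\sum_k|U^k|\Big).$$
Each visit number occurs at most $n$ times, and $\sum_{l\le T}\eta_l=O(\log^2T)$. Hence $E[\prod_t1/\Delta_t]\le\exp(O(\log^2T))$. The lemma follows from the Cauchy–Schwarz inequality. ∎

We now collect some consequences of irreducibility. Apply Azuma's inequality to blocks of $\tau$ steps, and then the Borel–Cantelli lemma. This gives a constant $c>0$ such that, with probability 1 and for all large $t$, every interval that starts at $t$ and has length $N\ge\log^2t$ contains at least $cN$ visits to each state. In particular,
$$m_t(i)\ge ct/2\ \text{ for large }t,\qquad t(i,l+1)-t(i,l)=O(\log^2l).\tag{9}$$
From now on, we omit the qualifier "with probability 1."

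**Lemma 7**

*(a) For all large $m$, we have $\sum_{l\le m/3}w_{m,l}\le1/m$.*

*(b) For every $i$, we have $\langle\theta_s\rangle_{t,i}\le(1+o(1))\theta_t$.*

*(c) If a nonnegative sequence satisfies $\epsilon_t\le\alpha\max_i\langle\epsilon_s\rangle_{t,i}+O(\theta_t)$, then $\epsilon_t=O(\theta_t)$.*

**Proof** We have $\sum_{l\le r}w_{m,l}=\prod_{l=r+1}^m(1-\eta_l)$. Part (a) follows because
$$\sum_{m/3<l\le m}\eta_l=(\log3+o(1))\log m.$$

For part (b), fix $0<\beta<1$ and let $m=m_t(i)$. The terms with $l\le m/3$ contribute $O(1/t)$. In all other terms, $\theta_{t(i,l)}\le\theta_l=O(\theta_t)$. The number of visits between times $\beta t$ and $t$ is at least proportional to $t$, and each has $\eta_l\ge\eta_t$. Since $t\eta_t\to\infty$, the total weight of the times before $\beta t$ tends to zero. Thus $\langle\theta_s\rangle_{t,i}\le(\beta^{-1/3}+o(1))\theta_t$, and $\beta$ can be taken arbitrarily close to 1.

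For part (c), let $C_t=\max_{s\le t}\epsilon_s/\theta_s$. By part (b), there exist $\alpha'<1$, $C'$, and $t_0$ such that $\epsilon_t/\theta_t\le\alpha'C_t+C'$ for $t>t_0$. If $C_t$ increases at such a time, then $C_t=\epsilon_t/\theta_t$, and so $C_t\le C'/(1-\alpha')$. Hence $C_t$ is bounded. ∎

Part (a) of the next lemma is a usual property of stochastic approximation. Part (b) is the one that needs Lemma 6. It states that a player's changing greedy actions do as well, on average, as its smallest Q-value predicts.

**Lemma 8** *For every $k$, $i$, and $u$,*

*(a) $Q_t^k(i,u)\le\big\langle(\Psi_s^kV_s^k)(i,u)\big\rangle_{t,i}+O(\theta_t)$,*

*(b) $V_t^k(i)\ge\big\langle(\Psi_s^kV_s^k)(i,\mu_s^k(i))\big\rangle_{t,i}-O(\theta_t)$.*

**Proof** Fix $k$ and $i$. Let $\phi(Q)$ be the constant action $u$ in case (a), and the greedy action of player $k$ at $i$ under $Q$ in case (b). We write
$$t_l=t(i,l),\qquad\phi_l=\phi(Q_{t_l}),\qquad y_l=Q_{t_l}^k(i,\phi_l),\qquad\psi_l=(\Psi_{t_l}^kV_{t_l}^k)(i,\phi_l).$$
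The entries at $i$ do not change between visits. Therefore $|y_l-y_{l-1}|\le H\gamma_l$, and
$$y_l-y_{l-1}\ge Q_{t_l}^k(i,\phi_l)-Q_{t_l-1}^k(i,\phi_l),\tag{10}$$
with equality in case (a).

Given a seed $\omega$ and tables $Q$, let $a$ and $j$ be the joint action and next state that they would produce at the $l$th visit to $i$. Define
$$F_l(\omega,Q)=\frac{1\{k\text{ explores with action }\phi(Q)\}}{\theta_l}\Big(g^k(i,a)+\alpha\min_{u'}Q^k(j,u')-Q^k(i,\phi(Q))\Big).$$
Then $|F_l|\le H/\theta_l$ and $\overline{F_l^2}\le H^2/\theta_l$.

Let $\hat Q_l=Q_{t_{l+1}-1}$ be the tables just before the next visit to $i$. We have $\phi(\hat Q_l)=\phi_l$. By (R), the pair $(\omega_{t_l},\hat Q_l)$ reproduces the joint action and transition of step $t_l$. By Eq. (9), the entries of $\hat Q_l$ differ from those of $Q_{t_l-1}$, and from those of $Q_{t_l}$, by $O(\gamma_l\log^2l)=O(\theta_l^2)$. The right-hand side of Eq. (10) therefore equals
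$$\eta_l\big(F_l(\omega_{t_l},\hat Q_l)+O(\theta_l)\big).$$
The other players explore independently of player $k$, with total probability $O(\theta_l)$, so that
$$\overline{F_l}(\hat Q_l)=\psi_l-y_{l-1}+O(\theta_l).$$
Setting $x_l=F_l(\omega_{t_l},\hat Q_l)-\overline{F_l}(\hat Q_l)$, we arrive at
$$y_l\ge(1-\eta_l)y_{l-1}+\eta_l\big(\psi_l+x_l+O(\theta_l)\big),$$
again with equality in case (a).

We unroll this recursion up to $l=m$. By Lemma 7(a), the $O(\theta_l)$ terms contribute $O(\theta_m)$. Replacing $y_0$ by $\psi_0$, and discarding the $x_l$ with $l\le m/3$, changes the result by $O(1/(m\theta_m))$, which is also $O(\theta_m)$. In view of Eq. (9), both parts of the lemma will follow once we show that
$$\Big|\sum_{m/3<l\le m}w_{m,l}\,x_l\Big|=O(\theta_m).\tag{11}$$

Fix $m$, and apply Lemmas 1 and 6 with $T=m^2$ to the following function of a seed $\omega$ and a configuration. If the current state is $i$, its count is some $l\in(m/3,m]$, and the tables are $Q$, the function equals $\pm w_{m,l}F_l(\omega,Q)$. Otherwise it equals zero. At step $t_{l+1}$, the count is $l$, the tables are $\hat Q_l$, and $\omega'_{t_{l+1}}=\omega_{t_l}$. Thus, apart from its sign, the sum in Lemma 1 is the one in Eq. (11) whenever $t_{m+1}\le m^2$, which holds for all large $m$.

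For $m/3<l\le m$, we have $w_{m,l}/\theta_l\le\gamma_l\le3\gamma_m$. Each $l$ occurs at most once along a sample path, so we can take $b=3H\gamma_m$ and $v=3H^2\gamma_m$. With $L=C\log^2T+2\log m$, the bound in Lemma 1 is
$$O\big(\sqrt{\gamma_m}\log m+\gamma_m\log^2m\big)=O(\theta_m).$$
It fails for one of the two signs with probability at most $2/m^2$. The Borel–Cantelli lemma now gives Eq. (11). ∎

To conclude, let $\epsilon_t=\max_i(V_t^k(i)-\underline W_t^k(i))^+$. Minimizing over $u$ in Lemma 8(a), and using Eq. (5), we obtain
$$V_t^k(i)\le\underline W_t^k(i)+\alpha\langle\epsilon_s\rangle_{t,i}+O(\theta_t).$$
Lemma 7(c) shows that $\epsilon_t=O(\theta_t)$. Similarly, let $\epsilon'_t=\max_i(W_t^k(i)-V_t^k(i))^+$. By Eq. (5) and Lemma 8(b),
$$W_t^k(i)\le V_t^k(i)+\alpha\langle\epsilon'_s\rangle_{t,i}+O(\theta_t),$$
and Lemma 7(c) applies once more. ∎

By Fubini's theorem, the conclusion also holds for almost every fixed choice of initial tables with entries in $[0,H]$.

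## 5. The Zero-Sum Case

Suppose now that there are two players and that $g^1+g^2=1$. We call a strategy of one player *$\epsilon$-optimal* if its cost against every strategy of the opponent exceeds that player's value by at most $\epsilon$. In this case, no correlation between the players is needed.

**Proposition 9** *In the setting of Prop. 2, let $\overline\mu_T^k$ be the mixed strategy that selects one of $\mu_1^k,\ldots,\mu_T^k$ uniformly at random. With probability at least $1-\delta$, both of these strategies are $\epsilon$-optimal, with*
$$\epsilon=74\,|S|\,A\sqrt{L/(p_{\min}T)}.$$

**Proof** By the definition of regret,
$$\sum_{k=1}^2\min_\nu J^k(\nu,\overline\mu_T^{-k})=1-\frac{R_T^1+R_T^2}{T}\ge1-\epsilon.$$
Each term on the left is at most the value of the corresponding player, and the two values add up to 1. Each term is therefore within $\epsilon$ of that value. ∎

For the stochastic game, let $J^{*k}(i)$ be the value of player $k$ at state $i$. By Shapley (1953), each player has a stationary randomized policy that guarantees its value against any opponent, and $J^{*1}+J^{*2}=H$.

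**Proposition 10** *In the setting of Prop. 5, the following hold with probability 1.*

*(a) For every $k$ and $i$, we have $|\min_uQ_t^k(i,u)-J^{*k}(i)|=O(t^{-1/3}\log t)$.*

*(b) The frequencies with which a player has used its actions at each state, up to time $t$, form a stationary policy that is $O(t^{-1/3}\log t)$-optimal from every initial state.*

**Proof** A deviating player can use its optimal stationary policy, so $\underline W_t^k\le J^{*k}$. By Prop. 5, $V_t^k\le J^{*k}+O(\theta_t)$ for both players. The same proposition gives
$$V_t^1+V_t^2\ge W_t^1+W_t^2-O(\theta_t)=H-O(\theta_t).$$
Together, these inequalities prove part (a).

For part (b), fix $k$, $i$, and $u$, and let
$$\zeta_l=(\Psi_{t(i,l)}^kJ^{*k})(i,u)-J^{*k}(i),\qquad X_m=\sum_{l=0}^mw_{m,l}\zeta_l.$$
Part (a), Lemma 7(b), and Lemma 8(a) show that $X_m\ge-O(\theta_m)$. Since $X_l=(1-\eta_l)X_{l-1}+\eta_l\zeta_l$, summation by parts yields
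$$\sum_{l=1}^m\zeta_l=\frac{X_m}{\eta_m}+\sum_{l=1}^{m-1}\Big(1+\frac1{\eta_l}-\frac1{\eta_{l+1}}\Big)X_l+\Big(1-\frac1{\eta_1}\Big)X_0.$$
The coefficients in the middle sum lie in $[0,1]$, so the right-hand side is at least $-O(m\theta_m)$.

At the $l$th visit, the opponent plays $\mu_{t(i,l)}^{-k}(i)$ unless it explores. By the Chernoff bound and the Borel–Cantelli lemma, it explores at only $O(m\theta_m)$ of the first $m$ visits. Let $\mathcal T$ be the dynamic programming operator of the Markov decision problem that player $k$ faces when the opponent uses its empirical frequencies at time $t$. Since $i$ and $u$ were arbitrary, we have shown that
$$\mathcal TJ^{*k}\ge J^{*k}-O(\theta_t)$$
in every component. Iterating $\mathcal T$ and using its monotonicity, we see that the optimal cost in that problem is at least $J^{*k}-H\cdot O(\theta_t)$. The opponent's empirical policy is therefore $O(\theta_t)$-optimal. ∎

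## 6. Discussion and Conclusions

With a single agent, Tsitsiklis (2002) handles random starts as a noisy version of the synchronous method, in which every pair is updated at each iteration. In self-play, the synchronous counterpart of Prop. 2 is false, as an example in the style of Fudenberg and Kreps (1993) shows. Two players each choose 0 or 1, and both pay one unit if their choices differ. All initial Q-values are equal, and the players break ties in opposite directions. Under synchronous updates, the greedy policy alternates forever between $(0,1)$ and $(1,0)$, and each player's regret is at least $T/2$. The randomized method succeeds in this same game.

Our guarantees concern self-play, and give no protection against an arbitrary adversary. They apply to averaged strategies and, in Prop. 10(a), to the current value estimates. The current greedy policy is pure, and in general cannot converge to an equilibrium. The order $\sqrt T$ in Prop. 2 cannot be improved uniformly over games, as is seen from a single player with two actions whose random costs have means differing by $1/\sqrt T$. The exponent $1/3$ in Prop. 5 comes from balancing the estimation error against the bias caused by the other players' exploration. We do not know whether it is the best possible for this type of method, and we have not tracked the constants in that result.

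The proofs require that a player's entries at a state not be modified by a sample in which they determined that player's action. This leaves out first-visit Monte Carlo, Monte Carlo returns that come back to their starting state, and the usual form of Q-learning in which greedy moves also trigger updates. It would be interesting to know how much irreversibility can be tolerated. Another question concerns function approximation. The bounds in Lemmas 3 and 6 come from measuring what the algorithm stores, which suggests looking for reversible updates whose guarantees depend only on the number of parameters.

## References

[1] Abernethy, J., Lazarsfeld, J., & Wibisono, A. Arbitrarily Slow Polynomial Convergence of Fictitious Play. arXiv:2610.08768, 2026.

[2] Anantharam, V., & Tsoucas, P. A Proof of the Markov Chain Tree Theorem. *Statistics & Probability Letters*, 8:189-192, 1989.

[3] Bai, Y., Jin, C., & Yu, T. Near-Optimal Reinforcement Learning with Self-Play. In *Advances in Neural Information Processing Systems*, 2020.

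[4] Bailey, J. P., Gidel, G., & Piliouras, G. Finite Regret and Cycles with Fixed Step-Size via Alternating Gradient Descent-Ascent. In *Conference on Learning Theory*, 2020.

[5] Cai, Y., Luo, H., Wei, C.-Y., & Zheng, W. Uncoupled and Convergent Learning in Two-Player Zero-Sum Markov Games with Bandit Feedback. arXiv:2303.02738, 2023.

[6] Chen, Z., Zhang, K., Mazumdar, E., Ozdaglar, A., & Wierman, A. A Finite-Sample Analysis of Payoff-Based Independent Learning in Zero-Sum Stochastic Games. In *Advances in Neural Information Processing Systems*, 2023.

[7] Daskalakis, C., & Pan, Q. A Counter-Example to Karlin's Strong Conjecture for Fictitious Play. In *IEEE Symposium on Foundations of Computer Science*, pages 11-20, 2014.

[8] Delattre, S., & Fournier, N. Markov Decision Processes: On the Convergence of the Monte-Carlo First Visit Algorithm. arXiv:2501.08800, 2025.

[9] Fudenberg, D., & Kreps, D. M. Learning Mixed Equilibria. *Games and Economic Behavior*, 5:320-367, 1993.

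[10] Holroyd, A. E., Levine, L., Mészáros, K., Peres, Y., Propp, J., & Wilson, D. B. Chip-Firing and Rotor-Routing on Directed Graphs. In *In and Out of Equilibrium 2*. Birkhäuser, 2008.

[11] Jin, C., Liu, Q., Wang, Y., & Yu, T. V-Learning: A Simple, Efficient, Decentralized Algorithm for Multiagent RL. arXiv:2110.14555, 2021.

[12] Ju, Q., Hei, F., Feng, T., Yi, D., Fang, Z., & Luo, Y. Accelerating Nash Equilibrium Convergence in Monte Carlo Settings Through Counterfactual Value Based Fictitious Play. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2309.03084.

[13] Kalai, A., & Vempala, S. Efficient Algorithms for Online Decision Problems. *Journal of Computer and System Sciences*, 71:291-307, 2005.

[14] Lanctot, M., Waugh, K., Zinkevich, M., & Bowling, M. Monte Carlo Sampling for Regret Minimization in Extensive Games. In *Advances in Neural Information Processing Systems*, 2009.

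[15] Lubars, J., Winnicki, A., Livesay, M., & Srikant, R. Optimistic Policy Iteration for MDPs with Acyclic Transient State Structure. arXiv:2102.00030, 2021.

[16] Oliviers, O., & Vinnicombe, G. Exploring Starts Are Not Enough: Counterexamples and a Fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.

[17] Peyre, R. A Probabilistic Approach to Carne's Bound. *Potential Analysis*, 29:17-36, 2008.

[18] Robinson, J. An Iterative Method of Solving a Game. *Annals of Mathematics*, 54:296-301, 1951.

[19] Sayin, M. O., Zhang, K., Leslie, D. S., Başar, T., & Ozdaglar, A. Decentralized Q-Learning in Zero-Sum Markov Games. arXiv:2106.02748, 2021.

[20] Shapley, L. S. Stochastic Games. *Proceedings of the National Academy of Sciences*, 39:1095-1100, 1953.

[21] Sutton, R. S. Open Theoretical Questions in Reinforcement Learning. In *Proceedings of EuroCOLT'99*, pages 11-17, 1999.

[22] Tan, M. Multi-Agent Reinforcement Learning: Independent vs. Cooperative Agents. In *International Conference on Machine Learning*, 1993.

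[23] Tsitsiklis, J. N. On the Convergence of Optimistic Policy Iteration. *Journal of Machine Learning Research*, 3:59-72, 2002.

[24] Watkins, C. J. C. H., & Dayan, P. Q-Learning. *Machine Learning*, 8:279-292, 1992.

[25] Winnicki, A., & Srikant, R. A New Policy Iteration Algorithm for Reinforcement Learning in Zero-Sum Markov Games. arXiv:2303.09716, 2023.

[26] Zha, D., et al. DouZero: Mastering DouDizhu with Self-Play Deep Reinforcement Learning. In *International Conference on Machine Learning*, 2021.

[27] Zinkevich, M., Johanson, M., Bowling, M., & Piccione, C. Regret Minimization in Games with Incomplete Information. In *Advances in Neural Information Processing Systems*, 2007.
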